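# Small-world spectra under optimal rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that a large ring of degree $k$ acquires the Laplacian gap $qk$ when a fraction $q$ of its edges is rewired. We ask how close any choice of the rewired edges can come, in the limit of large size. Undirected networks always fall short, and their relative deficit can tend to zero if and only if $qk^4\to\infty$. In that regime we prove an explicit asymptotic lower bound on the deficit, which reads $q/(1-q)+3(3q^2/2k)^{1/3}$ for $q$ bounded away from one. We construct networks that attain it asymptotically when $qk$ tends to zero, tends to infinity or is an integer, and within a factor $8/7$ otherwise. Directed networks escape the bound. For $q=1/p$ with an integer $p\ge2$, $k$ a multiple of $2p$, and infinitely many sizes, an explicit rewiring has the mean field gap in the limit and every eigenvalue within $2+o(1)$ of its prediction. At fixed $q$ this accuracy is optimal up to a constant factor.

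---

A few long-range links can turn a locally connected system, such as a power grid, a neural circuit or a group of communicating agents, into a small world [1]. They also speed up synchronization and consensus, whose asymptotic rate is the spectral gap of the graph Laplacian [2,3].

Grabow, Grosskinsky and Timme [4] (see also [5]) derived a mean field formula for the whole Laplacian spectrum of a ring with $N$ nodes, degree $k$ and rewired fraction $q$. It agrees well with numerics at moderate size, for undirected and directed networks alike. For random rewiring the agreement cannot persist as $N\to\infty$ at fixed $k$ and $q<1$, because long arcs without shortcuts close the gap [6,7]. This leaves open how much of the error is due to chance, and how much no rewiring can avoid.

The best placement of edges has been studied algorithmically [8], and was recently determined for a bounded number of edges added to a long cycle [9]. Bounds of Alon–Boppana type exist for regular graphs [10], for covers of a fixed graph [11], and for adjacency eigenvalues or Laplacian eigenratios of irregular graphs [12,13]. Random covers attain the bound of their base graph [14]. None of these results optimizes over all placements of extensively many shortcuts on a ring. Regular placements cannot simply be assumed to be best, since at low degree irregular graphs can beat regular ones [15].

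This Letter gives a lower bound on the error of the mean field gap that holds for every large undirected rewiring, together with networks that match it. We then turn to the entire spectrum, where directed networks can follow the prediction much more closely than undirected ones.

Let $k\ge2$ be even and $0<q\le1$. The ring on $\mathbb Z_N$ joins nodes at distance at most $k/2$. An *undirected rewiring* is any simple graph on $\mathbb Z_N$ with $kN/2$ edges, at most $qkN/2$ of which are not ring edges. A *directed rewiring* has all in-degrees equal to $k$, no loops or double links, and at most $qkN$ links outside the ring. The Laplacian $\tilde\Lambda$ is the adjacency matrix minus the diagonal matrix of (in-)degrees. The gap $g$ is minus the second largest real part of its eigenvalues. We do not rescale eigenvalues by $k$, and we write

$$\rho=qk,\qquad k'=(1-q)k,\qquad D=k^3/24,\qquad \alpha_k(\theta)=\sum_{0<|j|\le k/2}e^{\mathrm ij\theta}=\frac{\sin((k+1)\theta/2)}{\sin(\theta/2)}-1 .$$

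With Fourier modes labelled by $l\in\mathbb Z_N$, the prediction of [4] is $\tilde\lambda^{\rm mf}_0=0$ and, for $l\ne0$,

$$\tilde\lambda_l^{\rm mf}=-k+(1-q)(1-w_2)\,\alpha_k(2\pi l/N)-w_2,\qquad w_2=\frac{\rho}{N-1-k'} .\tag{1}$$

As $N\to\infty$ we have $w_2\to0$, and the predicted gap tends to $\rho$.

*How close can an undirected network come to this gap?* Let $g^*(k,q)$ be the upper limit, as $N\to\infty$, of the largest gap of an undirected rewiring. Define $\Delta=\Delta_0+\Delta_1$ by

$$\Delta_0=\min_{\epsilon\ge0}\Big[\epsilon+\frac{\rho}{k'+\epsilon}\Big]=\begin{cases}q/(1-q),&k'\ge\sqrt\rho,\\ 2\sqrt\rho-k',&k'<\sqrt\rho,\end{cases}\qquad \Delta_1=3\Big(\frac{\rho^2}{16D}\Big)^{1/3}=3\Big(\frac{3q^2}{2k}\Big)^{1/3}.\tag{2}$$

Let $v=\{\rho\}(1-\{\rho\})$, where braces denote the fractional part.

**Theorem 1.** (a) There is an absolute constant $c>0$ such that, for all $k$ and $q$,

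$$\rho-g^*\ \ge\ \frac{c\,\rho}{1+k^2\sqrt q}.$$

(b) Along every sequence $(k,q)$ with $qk^4\to\infty$,

$$(1-o(1))\,\Delta\ \le\ \rho-g^*\ \le\ (1+o(1))\,(\Delta+v/k).\tag{3}$$

The left inequality also holds for the gaps $g$ of finite undirected rewirings, provided $\log N/\log k\to\infty$.

One always has $v/k\le\Delta_1/7$. Moreover $v/k=o(\Delta)$ if $\rho\to0$, $\rho\to\infty$ or $\rho$ is an integer, so in these cases (3) is asymptotically exact. When $qk^4\to\infty$, the definitions give

$$k\to\infty,\qquad \Delta\ge q,\qquad \Delta_1/\rho\asymp(qk^4)^{-1/3},\qquad \Delta=o(\rho),\qquad k^3\Delta\to\infty .\tag{4}$$

Hence $g^*/\rho\to1$ if and only if $qk^4\to\infty$.

For $\rho\to0$ the term $\Delta_1$ dominates. It has the scaling of a one-dimensional band edge in weak disorder [16]. For $\rho\to\infty$ the term $\Delta_0$ dominates. At $q=1$ it equals $2\sqrt k$, the familiar semicircle correction that [4] had to supply separately.

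*Why must every rewiring fall short?* We use a cavity recursion, familiar from operators on trees and small worlds [17], as an inequality on an arbitrary graph.

Take an undirected rewiring with gap $g$, and a number $z<g$ with $0\le z\le\rho$. Put $\delta=\rho-z$. Choose a set $S$ of $\lfloor\rho N/2\rfloor$ edges, called shortcuts, that contains all non-ring edges. Let $R$ be the remaining edges, and let $s_x$ and $r_x\le k$ be the degrees in $S$ and $R$. Angular brackets denote averages over nodes, and $s(B)=\sum_{x\in B}s_x$. Then $\langle s\rangle=\rho$ and $\langle r\rangle=k'$, up to errors $2/N$ that are negligible below and are omitted. By Cauchy–Schwarz,

$$\mathcal E(f):=\sum_{xy\in R}(f_x-f_y)^2\le D_k\|\nabla f\|^2,\qquad D_k=\sum_{j=1}^{k/2}j^2\le3D,$$

where $\nabla f_x=f_{x+1}-f_x$. For large $k$ we have $D_k\sim D$.

Fix an integer $\ell\ge2$, and call a function *local* if its support has at most $\ell$ nodes. Fix $S'\subset S$ with degrees $s'_x\le\ell$. Starting from $\gamma_0=0$, define

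$$V_t(x)=s_x-z-\sum_{y:\,xy\in S'}\gamma_t(y),\qquad K_t(f)=\mathcal E(f)+\sum_xV_t(x)f_x^2,$$

$$1/\gamma_{t+1}(y)=1+\min\{K_t(f): f\text{ local},\ f_y=1\}.\tag{5}$$

**Lemma.** If $\ell^{3T+1}\le(1-z/g)N$, then for all $t\le T$ the form $K_t$ is nonnegative on local functions. In particular (5) is well defined and $0<\gamma_{t+1}\le1$.

*Proof.* Let $Q(f)=\sum_{xy\in R\cup S}(f_x-f_y)^2-z\|f\|^2$. If $f$ is supported on $n$ nodes, the sum is at least $g(1-n/N)\|f\|^2$. So $Q(f)\ge0$ whenever $n\le\ell^{3T+1}$.

Let $\mathbb F$ be the free group with one generator per shortcut, the two orientations being mutually inverse. Build a graph on $\mathbb F\times\mathbb Z_N$ as follows. Put a copy of $R$ on each sheet $\{\omega\}\times\mathbb Z_N$, and join $(\omega,x)$ to $(\omega e,y)$ for each oriented shortcut $e=(x,y)$. Let $\hat Q$ be the analogue of $Q$ on this graph. Every edge lifts to a perfect matching between two fibres. The triangle inequality therefore gives $\hat Q(F)\ge Q(f)$ for $f_x=\|F(\cdot,x)\|$. Thus $\hat Q(F)\ge0$ whenever $F$ has support of size at most $\ell^{3T+1}$.

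We prove the following by induction on $t$. For every local $f$ and every set $J$ of oriented edges of $S'$, there is an $F$ with these properties:

- it equals $f$ on the sheet of the identity;
- it vanishes on every other sheet whose reduced word does not begin with a letter of $J$;
- its support has size at most $\ell^{3t+1}$;
- $\hat Q(F)\le K_0(f)-\sum_{(x,y)\in J}\gamma_t(y)f_x^2$.

Taking all oriented edges for $J$ then gives $K_t(f)\ge0$.

For $t=0$, extend $f$ by zero. For the step, let $e=(x,y)\in J$. Apply the hypothesis to a minimizer in (5) and to all oriented edges of $S'$ except $e^{-1}$. Translate the result on the left by $e$. This gives a function $F^e$, supported on words beginning with $e$, with $F^e(e,y)=1$. Since $\gamma_t(x)\le1$, it satisfies $\hat Q(F^e)\le1/\gamma_{t+1}(y)$.

The sheets beginning with $e$ are attached to the others by the single edge from $(1,x)$ to $(e,y)$. Adding $\gamma_{t+1}(y)f_xF^e$ to $f$ therefore lowers $\hat Q$ by at least $\gamma_{t+1}(y)f_x^2$, and different $e$ do not interact. At most $\ell^2$ of them have $f_x\ne0$, so the support has size at most $\ell+\ell^{3t+3}\le\ell^{3t+4}$. ∎

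We draw three consequences. First, let $|u|\le2$, and sum $K_t(u1_I)\ge0$ over the $N$ arcs $I$ of length $\ell$. At most $k^2/2$ ring edges leave an arc, so $K_t(u)/N\ge-\zeta$, where $\zeta=2k^2/\ell$. The choice $u=1$ gives

$$\epsilon_t:=\langle V_t\rangle=\delta-\sigma_t\ge-\zeta,\qquad\text{where }\sigma_t=\langle s'\gamma_t\rangle .\tag{6}$$

The choice $t=0$ and $u=1+\mu1_U$, with $|\mu|\le1$ and $U$ any set of nodes, gives

$$0\le\delta+\zeta+\mu^2k|U|/N+(2\mu+\mu^2)\langle(s-z)1_U\rangle .\tag{7}$$

Second, put $\xi=\lceil k/\sqrt q\rceil$. For an arc $B$ with $2\xi<|B|\le\ell$, let $\chi_B(x)=\min(1,\operatorname{dist}(x,B^c)/\xi)$. Then $\mathcal E(\chi_B)\le6D/\xi\le\rho\xi$ and $\|\chi_B\|^2\ge|B|-2\xi$. So $K_0(\chi_B)\ge0$ implies

$$s(B)\ge z|B|-3\rho\xi .\tag{8}$$

Third, suppose the ring is partitioned into arcs $B$ with

$$\sum_B(\rho|B|-s(B))_+\le\tau^2\rho N,\qquad 0<\tau\le1/10.\tag{9}$$

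The total excess $\sum_B(s(B)-\rho|B|)_+$ obeys the same bound. Arcs with $s(B)>(1+\tau)\rho|B|$ therefore carry at most $2\tau\rho N$ shortcut ends. Let $S'$ consist of the shortcuts that avoid these arcs, so that $\langle s'\rangle\ge(1-4\tau)\rho$. For any numbers $a_B>0$, Cauchy–Schwarz gives

$$\frac1N\sum_B\frac{s'(B)}{a_B}\ \ge\ \frac{\langle s'\rangle^2}{(1+\tau)\rho\,\bar a},\qquad \bar a=\frac1N\sum_B|B|\,a_B .\tag{10}$$

This inequality remains valid if further edges are removed from $S'$.

*Proof of Theorem 1(a).* We may assume $g^*>0.995\rho$. Take $0.995\rho\le z<\min(g^*,\rho)$ and $\ell$ large. There are arbitrarily large rewirings to which the Lemma applies with $T=1$. Partition the ring into arcs of length $600\xi$ or $600\xi+1$. By (8), condition (9) holds with $\tau=1/10$.

Let $B^+$ be the union of $B$ and its two neighbouring arcs. Inserting $\chi_{B^+}$ in (5) gives $\gamma_1\ge1/a_B$ on $B$, with $a_B=1+\rho\xi+s(B^+)$. Here $\bar a=O(1+\rho\xi)$. By (6) and (10),

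$$\rho-z+\zeta\ge\sigma_1\ge c\rho/(1+\rho\xi).$$

Let $\ell\to\infty$ and $z\uparrow\min(g^*,\rho)$, and use $\rho\xi\le2k^2\sqrt q$. ∎

*Proof of the lower bound in (3).* It suffices to prove the statement for finite networks. Suppose that for some fixed $\eta\in(0,1/2)$ a sequence of rewirings has $g\ge\rho-(1-2\eta)\Delta$. Take $\delta=(1-\eta)\Delta$, $\ell=k^8$ and $T=\lceil3/\eta\rceil$. By (4), $1-z/g\ge\eta/k$ and $\zeta=o(\Delta)$. The Lemma applies because $\log N/\log k\to\infty$.

Write $\epsilon_t^+=\max(\epsilon_t,0)$. We will choose $S'$ so that

$$\sigma_{t+1}+\epsilon_t^+\ge(1-o(1))\Delta\qquad(t<T).\tag{11}$$

By (6), each step then raises $\sigma_t$ by at least $(\eta-o(1))\Delta$. So $\sigma_T\ge2\Delta$, which contradicts (6). After passing to a subsequence, there are two cases.

Suppose first that $\rho\to\infty$. Use (7) with $U=\{s<z\}$ and $\mu=\sqrt{\Delta/k}$. It gives $\langle(z-s)_+\rangle\le\sqrt{k\Delta}$. This is $o(\rho)$, because $k\Delta=O(\rho)$ for $q\le1/2$ and $k\Delta=O(\rho^{3/2})$ for $q>1/2$. Thus (9) holds with $\tau\to0$ for the partition into single nodes.

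Insert $1_y$ in (5), and apply (10) with $a_y=1+r_y+V_t(y)\ge1$. We obtain

$$\sigma_{t+1}\ge(1-o(1))\frac{\rho}{1+k'+\epsilon_t^+}.$$

By (6), $\sigma_{t+1}=o(\rho)$. So the denominator diverges, and its first summand may be dropped. Since $\Delta\sim\Delta_0$ in this case, (2) yields (11).

Suppose next that $\rho$ is bounded. Then $\Delta_0\sim q$ and $\Delta\asymp\Delta_1$. Put $\kappa=(\rho/4D^2)^{1/3}$. Then

$$\Delta_1=3D\kappa^2,\qquad\sqrt{\rho\kappa}=2D\kappa^2,\qquad k\kappa\le\xi\kappa\to0,\qquad\kappa=o(\Delta),\qquad k^3\kappa\to\infty .$$

Partition the ring into arcs of length $b$ or $b+1$, where $\xi\ll b\ll1/\kappa$. By (8), condition (9) holds with $\tau\to0$.

We also discard hubs. Let $\nu=\sqrt{\Delta/\rho}\to0$ and $U=\{s>\nu k\}$, and note that $\nu k\ge\sqrt k\gg z$. Inequality (7) with $\mu=-\nu/2$ gives $\langle s1_U\rangle\le2\Delta/\nu=o(\rho)$. Remove from $S'$ all edges that touch $U$. We still have $\langle s'\rangle=(1-o(1))\rho$.

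Consider the local function $\phi_x=\sqrt\kappa\,(e^{-\kappa|x|}-e^{-\kappa k^4})_+$. It has $\|\phi\|^2=1+o(1)$ and $\|\nabla\phi\|^2\le(1+o(1))\kappa^2$. Among its translates centred in $B$, let $\phi^B$ minimize $K_t$, and set $a_B=K_t(\phi^B)+2\kappa$. The mean of $K_t$ over all $N$ translates is at most $D_k\|\nabla\phi\|^2+\epsilon_t\|\phi\|^2$. Hence

$$\bar a\le(1+o(1))(D\kappa^2+\epsilon_t^+).$$

Let $y\in B\setminus U$, and write $K_t(\cdot,\cdot)$ for the bilinear form. Since $V_t\le s$, we have, uniformly in $y$,

$$\phi^B_y=(1-o(1))\sqrt\kappa,\qquad K_t(1_y)\le(1+\nu)k,\qquad K_t(\phi^B,1_y)\le k^2\kappa^{3/2}+\nu k\sqrt\kappa=o(k\sqrt\kappa).$$

By (5), every local $f$ satisfies $K_t(f)+f_y^2\ge f_y^2/\gamma_{t+1}(y)\ge2f_y-\gamma_{t+1}(y)$. Take $f=(\sqrt\kappa/a_B)\phi^B+1_y/k$, for which $f_y^2\le2\kappa^2/a_B^2+2/k^2$. This gives

$$\gamma_{t+1}(y)\ge(1-o(1))\Big(\frac1k+\frac{\kappa}{a_B}\Big).$$

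Now (10) and the inequality of arithmetic and geometric means yield

$$\sigma_{t+1}+\epsilon_t^+\ge(1-o(1))\Big[q+\frac{\rho\kappa}{D\kappa^2+\epsilon_t^+}+\epsilon_t^+\Big]\ge(1-o(1))\big[q+2\sqrt{\rho\kappa}-D\kappa^2\big].$$

The last bracket is $q+\Delta_1$, which proves (11). ∎

*Which networks attain the bound?* We space the shortcut ends evenly and pair them by random permutations. We use two published facts about a fixed number of independent uniform permutations of $n\to\infty$ points.

(F1) Fix a self-adjoint polynomial, with matrix coefficients, in the permutation matrices and their inverses. Restrict the permutation matrices to the complement of the constants. The spectrum of the polynomial then converges in probability, in Hausdorff distance, to its spectrum in the regular representation of the free group [14, Theorems 2 and 3].

(F2) The numbers of cycles of lengths $1,\dots,L$ in the graph generated by the permutations converge jointly to independent Poisson variables [18, Theorem 11]. Hence, with probability bounded away from zero, no nontrivial reduced word of length at most $L$ has a fixed point.

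*Proof of the upper bound in (3).* Pass to a subsequence with $q\to q_0\in[0,1]$, and fix a small $\eta>0$. Let $k_1$ be the largest even integer not exceeding $k'$. Let $P=\lceil1/(\eta\Delta)\rceil$, and let $\rho_1$ be the largest multiple of $2/P$ strictly below $\rho$. Then $\rho-\rho_1\le2\eta\Delta$. Define the $P$-periodic sequence

$$s_x=\lfloor(x+1)\rho_1\rfloor-\lfloor x\rho_1\rfloor=\rho_1+W_x,\qquad W_x=\{x\rho_1\}-\{(x+1)\rho_1\}.$$

Its sum over a period is even. Choose a multigraph $Y$ on $\{0,\dots,P-1\}$, loops allowed, that has degrees $s_x$ and contains $\lfloor\rho_1/P\rfloor$ copies of the complete graph.

Take independent uniform permutations $\pi_0$ and $\pi_e$, $e\in Y$, of $n$ points. The network has $N=Pn$ nodes $(x,i)$. Let $\Pi(x,i)=(x+1,i)$ for $x<P-1$, and $\Pi(P-1,i)=(0,\pi_0i)$. Join each node to its images under $\Pi^j$, $1\le j\le k_1/2$. For each edge $e=(x,y)$ of $Y$, oriented arbitrarily, add the shortcuts from $(x,i)$ to $(y,\pi_ei)$.

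By (F2) with $L=k+1$, this graph is simple with probability bounded away from zero. With high probability $\Pi$ has $o(n)$ cycles. Number the nodes consecutively along these cycles. Then at most $\rho_1N/2+o(N)\le\rho N/2$ edges lie outside the ring, and there are at most $kN/2$ edges in all. Restoring ring edges completes the graph to a rewiring and cannot lower its gap.

Let $h(\theta)=k_1-\alpha_{k_1}(\theta)$. For $|\theta|\le\pi$ and $q_0<1$ we have

$$h(\theta)\ge k_1-\pi/|\theta|,\qquad h(\theta)\ge c\min(k^3\theta^2,k),\tag{12}$$

with $c$ depending on $q_0$. The second bound follows from the first for $|\theta|\ge2\pi/k_1$, and from $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ otherwise.

On functions that do not depend on $i$, minus the Laplacian is a circulant with eigenvalues $h(2\pi j/P)$ plus the positive Laplacian of $Y$. Its nontrivial eigenvalues eventually exceed $\rho$:

- If $q_0=0$, then $P\le2/(\eta\Delta)$, and $\min(k^3/P^2,k)/\rho\to\infty$ by (4).
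- If $0<q_0<1$, then $P$ is bounded. The graph $Y$ contributes at least $\rho_1-P$, and the circulant contributes at least $ck$.
- If $q_0=1$, then $\Delta\to\infty$ and $P=1$, so there are no such eigenvalues.

By (F1), the remaining eigenvalues are governed by an infinite graph. It consists of copies of $\mathbb Z$, each with the ring links of degree $k_1$, joined in a tree by shortcuts, with $s_x$ shortcuts at site $x$. Let $\mathcal E_1$ be the quadratic form of one copy; its symbol is $h$.

Root the tree. For each shortcut from a parent site $x$ to a child site $y$, use $2F_xF_y\le\gamma F_x^2+F_y^2/\gamma$. Each copy of $\mathbb Z$ has at most one parent. So the spectrum of the infinite graph lies above $(1-\gamma)\rho_1-E$, provided that $0<\gamma\le1$ and $E>0$ satisfy

$$\mathcal E_1(f)+E\|f\|^2+\sum_xW'_xf_x^2\ge f_y^2/\gamma\quad\text{for all real }f\in\ell^2(\mathbb Z),\ y\in\mathbb Z,\tag{13}$$

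where $W'=(1-\gamma)W$. In that case

$$\rho-g^*\le2\eta\Delta+E+\rho\gamma .\tag{14}$$

Let $q_0=1$. Then $W=0$, and (13) holds with $\gamma=\int(h+E)^{-1}d\theta/2\pi$. Put $a=k_1+E$ and $\alpha=\alpha_{k_1}$, and integrate the identity

$$\frac1{a-\alpha}=\frac1a+\frac{\alpha}{a^2}+\frac{\alpha^2}{a^2(a-\alpha)}.$$

The means of $\alpha$ and $\alpha^2$ are $0$ and $k_1$, and $a-\alpha\ge E$. Therefore $\gamma\le(1+1/E)/(k_1+E)$. Take for $E$ the minimizer in (2) plus $\eta\Delta$. Since $\eta\Delta\to\infty$, the right side of (14) is at most $(1+3\eta+o(1))\Delta$.

Let $q_0<1$. Split $f=u+w$, where $u$ contains the frequencies $|\theta|\le\theta_0=\pi/(\eta k_1)$. Put $\hat k=(1-2\eta)k_1$. By (12) and $|W'|\le1$,

$$\mathcal E_1(w)+\sum_xW'_x(w_x^2+2u_xw_x)\ge\hat k\,\|w+W'u/\hat k\|^2-\|Wu\|^2/\hat k .$$

The sequence $W$ takes only the values $-\{\rho_1\}$ and $1-\{\rho_1\}$. Hence $W^2=v_1+(1-2\{\rho_1\})W$, where $v_1=\{\rho_1\}(1-\{\rho_1\})\le v+2\eta\Delta$.

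By (12), $\|\nabla u\|^2\le C_\eta k^{-3}\mathcal E_1(u)$. Summing by parts and using $k^3\Delta\to\infty$, we eventually have

$$\Big|\sum_xW_xu_x^2\Big|\le2\|u\|\,\|\nabla u\|\le\tfrac\eta2\big(\mathcal E_1(u)+\Delta\|u\|^2\big).$$

Choose $\epsilon=\Delta_1/3$ and $E=\epsilon+\eta\Delta+v_1/\hat k$. The left side of (13) is then at least

$$(1-\eta)\big(\mathcal E_1(u)+\epsilon\|u\|^2\big)+\hat k\,\|w+W'u/\hat k\|^2 .$$

Moreover $u_y^2\le G\,(\mathcal E_1(u)+\epsilon\|u\|^2)$, where, with $D'=k_1^3/24$,

$$G=\int_{|\theta|\le\theta_0}\frac{d\theta}{2\pi(h+\epsilon)}=\frac{1+o(1)}{2\sqrt{D'\epsilon}}.$$

To evaluate $G$, substitute $\theta=t\sqrt{\epsilon/D'}$. Then $h/\epsilon\to t^2$, and (12) gives dominated convergence.

Since $f_y=(1-W'_y/\hat k)u_y+(w+W'u/\hat k)_y$, Cauchy–Schwarz proves (13) with

$$\gamma=\frac{(1+1/\hat k)^2}{1-\eta}\,G+\frac1{\hat k}=o(1).$$

Finally, $\rho G\sim\frac23\Delta_1(k/k_1)^{3/2}$ and $\rho/k_1\sim\Delta_0$. If $q_0=0$, then $k_1\sim k$. If $q_0>0$, then $\Delta_1$ and $v/k$ are $o(\Delta)$. In both cases the right side of (14) is eventually at most $(1+O(\eta))(\Delta+v/k)$. Let $\eta\to0$. ∎

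*How closely can the entire spectrum be matched?* Define the *error* of a network as $\max_l|\tilde\lambda_l-\tilde\lambda_l^{\rm mf}|$, minimized over all labellings of its eigenvalues.

**Theorem 2.** (a) Let $q=1/p$ with an integer $p\ge2$, let $k=pm$ with $m$ even, and let $N=p(m+1)m^r$ with $r\ge1$. Let node $i$ receive links from the nodes

$$i+j\quad\text{if }p\nmid i,\qquad\qquad -mi+j\quad\text{if }p\mid i,\qquad\qquad 0<|j|\le k/2 .\tag{15}$$

This is a strongly connected directed rewiring with real spectrum. As $r\to\infty$, its gap tends to $\rho$ and its error is at most $2+o(1)$.

(b) For each $q\in(0,1)$ there is $c(q)>0$ with the following property. For every fixed even $k$, every unweighted network, directed or not, has error at least $c(q)-o(1)$ as $N\to\infty$. Every undirected network of mean degree $k$ has error at least $q\sqrt k-o(1)$.

The multiplier $-m$ is borrowed from the Imase–Itoh form of Kautz digraphs [19]. The integrality argument in (b) follows Lück [20].

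*Proof of (a).* Only a fraction $q$ of the nodes change their inputs. If $p\mid i$, then $-mi\equiv i$ modulo $p(m+1)=k+p$, so there are no loops. Call the nodes with $p\nmid i$ ordinary. Since $p$ divides $k/2$, they induce a ring of degree $k'$ on $N'=(1-q)N$ nodes. Every other node has a link from and a link to an ordinary node, so the network is strongly connected.

Write the adjacency matrix as $A=A'+A''$, where $A'$ contains the rows of the ordinary nodes. Put $n=N/p$. For $\beta\in\mathbb Z_n$, let $H_\beta$ be the $p$-dimensional space of functions with $f_{i+p}=e^{2\pi\mathrm i\beta/n}f_i$. It is spanned by the Fourier modes $l\equiv\beta\pmod n$. By (15),

$$A'H_\beta\subset H_\beta,\qquad A''H_\beta\subset H_{-m\beta}.$$

The spaces with $m^r\mid\beta$ add up to the functions of period $k+p$. On these, $A$ acts as the unrewired ring. Every other $\beta$ becomes a multiple of $m^r$ after at most $r$ multiplications by $-m$. Ordering by the number of multiplications needed makes $A$ block triangular, and the remaining diagonal blocks are $A'|_{H_\beta}$. Such a block has one zero row. Its other $p-1$ eigenvalues are those of the induced ring with $l\equiv\beta\pmod n$.

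We can thus label the eigenvalues of $A$ by $l\in(-N/2,N/2]$. The mode $l=0$ is exact. By (1), the others are to be compared with $(1-q)\alpha_k(2x)$, where $x=\pi l/N$. There are three kinds.

1. If $m^r\mid l$, the eigenvalue is $\alpha_k(2x)$. This is a sum over all but $p$ terms of a vanishing sum of $k+p$ roots of unity. So $|\alpha_k(2x)|\le p$, and the difference is at most $qp=1$.

2. If $m^r\nmid l$ and $l\in(-N'/2,N'/2]$, the eigenvalue is $\alpha_{k'}(2x')$ with $x'=x/(1-q)$. Since $k'x'=kx$, the difference is
$$\big[(1-q)\psi(x)-\psi(x')\big]\sin kx+q(\cos kx-1),\qquad\psi(t)=1/t-\cot t .$$
On $[-\pi/2,\pi/2]$ we have $|\psi|,|\psi'|\le2/3$, and $|x-x'|\le q\pi/2$. The difference is therefore at most $4q\le2$ in modulus.

3. For the remaining $l$ the eigenvalue is $0$. Here $|\sin x|\ge1-q$, so $(1-q)|\alpha_k(2x)|\le2$.

All these eigenvalues are real and at most $k'$, because $p\le k'$. The one with $l=1$ tends to $k'$. Hence $g\to k-k'=\rho$. ∎

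*Proof of (b).* The matrix $M=\tilde\Lambda+kI$ has integer entries. The product of its nonzero eigenvalues is therefore a nonzero integer. For $0<\tau<1/e$, define

$$\Phi(t)=\log t\quad(t\ge\tau),\qquad \Phi(t)=(t/\tau)\log\tau\quad(0\le t<\tau).$$

Then $\Phi(0)=0$ and $\Phi(t)\ge\log t$. So the mean of $\Phi(|\cdot|)$ over the eigenvalues of $M$ is nonnegative.

Over the numbers $\tilde\lambda^{\rm mf}_l+k$, the same mean tends to $\int\Phi((1-q)|\alpha_k|)\,d\theta/2\pi$. Now

$$|\alpha_k(\theta)|=\frac{|2\sin(k\theta/4)|\;|2\cos((k+2)\theta/4)|}{|2\sin(\theta/2)|}.$$

For uniform $\theta$, the three factors have the same law, and its logarithm has mean zero and finite variance. So $\log|\alpha_k|$ has mean zero and a second moment bounded uniformly in $k$. Since $\Phi(t)-\log t\le(\log t)^2/\log(1/\tau)$, the integral is at most

$$\log(1-q)+C(q)/\log(1/\tau).$$

For a suitable $\tau=\tau(q)$ this is below $\frac12\log(1-q)<0$. As $\Phi$ is Lipschitz, the error is at least $c(q)-o(1)$.

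For an undirected network of mean degree $k$, the eigenvalues of $M$ have mean square $\operatorname{tr}M^2/N\ge k$. The mean square of the numbers $\tilde\lambda_l^{\rm mf}+k$ tends to $(1-q)^2k$. The triangle inequality in $\ell^2$ gives an error of at least $q\sqrt k-o(1)$. ∎

In summary, the mean field gap $qk$ is a ceiling for all large undirected rewirings, and it can be approached in relative terms exactly when $qk^4\to\infty$. In that regime the single expression (2) gives the unavoidable deficit, from sparse shortcuts to complete rewiring. Its leading constant is sharp except when $qk$ has a finite non-integer limit, where a factor of at most $8/7$ remains open.

For the entire spectrum, the two kinds of network separate. In the scaled eigenvalues $\tilde\lambda/k$ of [4], at fixed $q=1/p$ and with $k$ a multiple of $2p$, the best accuracy attainable by arbitrarily large directed networks is of order $1/k$. Undirected networks cannot do better than order $1/\sqrt k$. All these results take $N$ large compared with $k$. The corresponding problems at fixed edge density $k/N$, and for lattices of higher dimension, are not treated here.

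---

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[3] R. Olfati-Saber, Proc. Am. Control Conf. **4**, 2371 (2005).

[4] C. Grabow, S. Grosskinsky, and M. Timme, Phys. Rev. Lett. **108**, 218701 (2012); arXiv:1112.1728.

[5] C. Grabow, S. Grosskinsky, J. Kurths, and M. Timme, Phys. Rev. E **91**, 052815 (2015); arXiv:1507.04624.

[6] R. Monasson, Eur. Phys. J. B **12**, 555 (1999).

[7] L. Addario-Berry and T. Lei, Adv. Appl. Probab. **47**, 37 (2015).

[8] A. Ghosh and S. Boyd, Proc. 45th IEEE Conf. Decision and Control, 6605 (2006).

[9] J. Pérez and J. Shen, arXiv:2612.13631.

[10] A. Nilli, Discrete Math. **91**, 207 (1991).

[11] Y. Greenberg, Ph.D. thesis, Hebrew University of Jerusalem (1995).

[12] S. Hoory, J. Combin. Theory Ser. B **93**, 33 (2005).

[13] N. Srivastava and L. Trevisan, Proc. 29th ACM-SIAM Symp. Discrete Algorithms, 1306 (2018).

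[14] C. Bordenave and B. Collins, Ann. of Math. **190**, 811 (2019); arXiv:1801.00876.

[15] T. Kolokolnikov, arXiv:2112.14289.

[16] B. I. Halperin, Phys. Rev. **139**, A104 (1965).

[17] R. Abou-Chacra, P. W. Anderson, and D. J. Thouless, J. Phys. C **6**, 1734 (1973); R. Kühn and J. van Mourik, J. Phys. A **44**, 165205 (2011).

[18] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette, Probab. Theory Relat. Fields **156**, 921 (2013); arXiv:1109.4094.

[19] M. Imase and M. Itoh, IEEE Trans. Comput. **C-32**, 782 (1983).

[20] W. Lück, Geom. Funct. Anal. **4**, 455 (1994).
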